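# Dimension reduction with power means of the conditional difference measure: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Up to a constant, the expectation of conditional difference (ECD) between a categorical response and a $d$-dimensional projection of the predictors is an arithmetic mean of one-dimensional ECDs. We replace it by the power mean of order $q$ and determine what the maximizers recover. Assume that the central subspace has dimension $d\ge2$, that the predictors satisfy the usual independence condition, and that no direction of the central subspace is marginally independent of the response. The criterion identifies the central subspace in all such models if and only if $q\le1-d$. For at least $2d-1$ jointly normal predictors, the number of directions it is guaranteed to recover is exactly the smallest positive integer exceeding $-q$, capped at $d$. The order $-d$ has the best worst-case separation among all monotone, homogeneous and orthogonally invariant means. No such mean can dispense with the marginal dependence assumption, but adding $d$ randomly reweighted copies of the measure removes it. For a fixed number of predictors with finite fourth moments, both estimators of order $-d$ are $\sqrt n$-consistent.

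**KEYWORDS**
Central subspace; expectation of conditional difference measure; Fisher consistency; power mean; sufficient dimension reduction

## 1. Introduction

A regression with many predictors is easier to model once they have been replaced by a few linear combinations. Sufficient dimension reduction seeks combinations that lose no information about the response. Its target is the central subspace (Cook, 1998).

Inverse moment methods (Li, 1991; Cook & Weisberg, 1991; Li & Wang, 2007) need no smoothing, but they see only low-order conditional moments. Information criteria (Yin et al., 2008) and kernel conditional covariance criteria (Fukumizu et al., 2009) identify the central subspace in general, at the price of smoothing or regularization. A third approach maximizes a distance-based dependence measure under an independence condition on the predictors (Sheng & Yin, 2013, 2016). Sheng and Yuan (2023) follow this approach with the expectation of conditional difference (ECD) of Yin and Yuan (2020), and state that the maximizer spans the central subspace for any structural dimension $d$.

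The closest negative result is due to Liu and Ruan (2024), who show that maximizing a kernel dependence measure over subsets of variables can omit a relevant one. They do not treat standardized projections of the correct dimension.

In this article, we determine how much ECD maximization guarantees and how far the criterion must be changed to guarantee more. ECD is the case $q=1$ of a family of power means of one-dimensional ECDs. Under conditions (C1) and (C2) below, we compute, for every real $q$, the worst-case ratio between the criterion at a wrong subspace and at the central subspace. Identification holds in all such models exactly when $q\le1-d$. For normal predictors, one further direction becomes guaranteed at each of $q=-1,-2,\ldots,1-d$. We also prove a lower bound for arbitrary means, which the order $-d$ attains, and construct a smoothing-free estimator that is exhaustive under (C1) alone.

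Several ingredients are known. The spherical averaging formula for energy distance appears in Baringhaus and Franz (2004), and means of positive order define the sliced divergences of Nadjahi et al. (2020). Inequality (4) below is the single-index argument of Sheng and Yin (2013). Means of negative order correspond to the dual volumes of Lutwak (1975), and the affine invariance of the order $-d$ underlies the inequality of Zhang (1999). Gaussian reweighting is used for component analysis by Anderson et al. (2015) and Tan and Vershynin (2018).

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. Proofs are in the appendices.

## 2. Methodology

### 2.1. A family of measures

Let $X\in\mathbb R^p$ have a finite, nonsingular covariance matrix $\Sigma$. Let $Y\in\{1,\ldots,H\}$ be a class or slice label with $p_y=P(Y=y)>0$, and let $(X',Y')$ be an independent copy of $(X,Y)$. With $k(y,y')=1(y=y')/p_y-1$, the ECD of a projection is
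$$\mathcal C^2(\beta^\top X|Y)=-E\{k(Y,Y')\,|\beta^\top(X-X')|\}.$$
For a vector $b$, put $c(b)=\mathcal C^2(b^\top X|Y)$. The identity $|x|=\pi^{-1}\int(1-\cos tx)t^{-2}dt$ gives
$$c(b)=\frac1\pi\int_{\mathbb R}\sum_yp_y\,|f_{X|y}(tb)-f_X(tb)|^2\,\frac{dt}{t^2},\tag{1}$$
where $f$ denotes a characteristic function. Thus $c$ is nonnegative and Lipschitz, $c(tb)=|t|c(b)$, and $c(b)=0$ exactly when $b^\top X$ is independent of $Y$.

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^d$. For a continuous $g\ge0$ on that sphere, write
$$[g]_q=\Big(\int g^q\,d\sigma\Big)^{1/q}\quad(q\ne0),\qquad [g]_0=\exp\int\log g\,d\sigma ,$$
where a divergent integral gives the value zero. For a $p\times d$ matrix $\beta$, define
$$M_q(\beta)=[\theta\mapsto c(\beta\theta)]_q.\tag{2}$$
Since $\int|\theta^\top x|\,d\sigma(\theta)$ is proportional to $|x|$, $M_1(\beta)$ is a constant multiple of $\mathcal C^2(\beta^\top X|Y)$.

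### 2.2. Review of sufficient dimension reduction

The column space $\mathcal S(\gamma)$ is a dimension reduction subspace if $Y\perp\!\!\!\perp X\mid\gamma^\top X$. The central subspace (CS) is the one contained in all others. We assume that it exists and has dimension $d$, with $2\le d<p$. For $d=1$ all the criteria (2) coincide.

We work in the standardized scale $EX=0$, $\Sigma=I_p$. Let $\eta$ and $\eta_0$ be orthonormal bases of the CS and its orthogonal complement. Put $P=\eta\eta^\top$, $Q=I-P$, $U=\eta^\top X$ and $W=\eta_0^\top X$. We use two conditions.

**(C1)** $U$ and $W$ are independent.

**(C2)** No nonzero $v$ in the CS has $v^\top X$ independent of $Y$.

Condition (C1) is the one used by Sheng and Yuan (2023). Condition (C2) is weaker than requiring the conditional mean or variance of each such $v^\top X$ to vary with $Y$ (cf. Li & Wang, 2007).

Under (C1), $W$ is independent of $(U,Y)$. With $\psi(x)=\sum_yp_y|f_{U|y}(x)-f_U(x)|^2$, formula (1) becomes
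$$c(b)=\frac1\pi\int\psi(t\eta^\top b)\,|f_W(t\eta_0^\top b)|^2\,\frac{dt}{t^2},\tag{3}$$
and consequently
$$c(b)\le c(Pb).\tag{4}$$

We maximize $M_q$ subject to $\beta^\top\beta=I_d$. The value depends only on $\mathcal S(\beta)$. Maximizers exist because $M_q$ is upper semicontinuous, by Fatou's lemma. Let $s_1\ge\cdots\ge s_d$ be the singular values of $\eta^\top\beta$, which are the cosines of the principal angles between $\mathcal S(\beta)$ and the CS. The estimation error is $\Delta_m=\|\beta\beta^\top-P\|=(1-s_d^2)^{1/2}$.

A *normal binary model* has $X\sim N(0,I_p)$, $H=2$, central subspace $\mathcal S(\eta)$, and $P(Y=1|X)=1/2+a(U)$, where $a$ is infinitely differentiable, $|a|\le1/4$ and $Ea(U)=0$. Such a model satisfies (C1).

### 2.3. The sharp threshold

**Proposition 2.1:** *Fix $\eta$ and $\beta$ with $s_d>0$. For $q\ne0$, the supremum of $M_q(\beta)/M_q(\eta)$ over all models with CS $\mathcal S(\eta)$ that satisfy (C1) and (C2) is*
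$$R_q=\max_{1\le j\le d}\Big(\frac{s_j^{\,q+d}}{s_1\cdots s_d}\Big)^{1/q}.\tag{5}$$
*For $q=0$ it is $s_1$ if $s_1=s_d$, and infinite otherwise. The suprema are the same over normal binary models satisfying (C2).*

In particular, all these models satisfy
$$M_{-d}(\beta)\le|\det(\eta^\top\beta)|^{1/d}\,M_{-d}(\eta).\tag{6}$$

The main result describes the maximizers. Put
$$m(q)=\min\big\{d,\ \max(1,\lfloor-q\rfloor+1)\big\}.$$

**Proposition 2.2:**

*(a) Under (C1) and (C2), if $q\le1-d$, then $M_q(\beta)<M_q(\eta)$ whenever $\mathcal S(\beta)\ne\mathcal S(\eta)$.*

*(b) Under (C1) and (C2), if $W$ is normal, then for every real $q$ each maximizer $\beta$ of $M_q$ satisfies $\dim\{\mathcal S(\beta)\cap\mathcal S(\eta)\}\ge m(q)$.*

*(c) Let $m$ be an integer with $1\le m<d$, $q>-m$ and $p\ge2d-m$. For every $\delta>0$ there is a normal binary model satisfying (C2) in which every maximizer of $M_q$ has $s_{m+1}<\delta$.*

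Taking $m=d-1$ in (c) shows that the threshold in (a) is exact for every $p>d$. Above the threshold, the population error $\Delta_m$ can be arbitrarily close to 1. Taking $m=m(q)$ shows that (b) is exact when $p\ge2d-m(q)$: all remaining directions can be nearly orthogonal to the CS.

The integers arise as follows. A subspace that keeps $m$ informative directions and fills the rest with noise has one-dimensional ECDs of size at most a constant times $(\theta_1^2+\cdots+\theta_m^2)^{1/2}$. The mean of order $q$ of this function vanishes exactly when $q\le-m$.

For $q=1$, only one direction is guaranteed. Hence Proposition 2.2 of Sheng and Yuan (2023) does not hold as stated for $d\ge2$. Neither does their consistency statement, since sample maximizers approach the set of population maximizers.

### 2.4. General means and the removal of (C2)

Call a real functional $M$ on the nonnegative, even, continuous functions on the sphere a *mean* if it is monotone and orthogonally invariant, with $M(\lambda g)=\lambda M(g)$ for $\lambda>0$ and $M(1)=1$. Power means, quantiles, the minimum and the maximum are examples. Define $M(\beta)$ as in (2).

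**Proposition 2.3:**

*(a) For every mean $M$ and every $\beta$ with $s_d>0$, the supremum of $M(\beta)/M(\eta)$ over normal binary models satisfying (C2) is at least $|\det(\eta^\top\beta)|^{1/d}$.*

*(b) There are a normal binary model violating (C2) and a $\beta$ with $\Delta_m=1$ such that $M(\beta)\ge M(\eta)$ for every mean $M$.*

By (6) and part (a), $M_{-d}$ has the smallest worst-case ratio among all means, simultaneously for all $\beta$ with $s_d>0$. By part (b), no choice of mean removes (C2).

To remove it, we change the one-dimensional measure. For $(\xi,\tau)\in\mathbb R^p\times(0,\infty)$, let $w(x)=\exp(-\tau|x-\xi|^2/2)$. Let $c_w$ be the function $c$ computed under the law of $(X,Y)$ reweighted by $w(X)/Ew(X)$. Draw $J$ pairs $(\xi_j,\tau_j)$ independently from any density, and set
$$c^*=c+c_{w_1}+\cdots+c_{w_J}.$$
Define $M_q^*$ by (2) with $c^*$ in place of $c$. The weights involve the whole of $X$, and they do not shrink with the sample size.

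**Proposition 2.4:** *Suppose (C1) holds and $J\ge d$. For almost every draw of the weights, $c^*(v)>0$ for all nonzero $v$ in the CS, and for every $q\le1-d$ the maximizers of $M_q^*$ are exactly the orthonormal bases of the CS.*

### 2.5. Estimation and theoretical properties

Given a random sample of size $n$, let $c_n$ be the function $c$ of the empirical distribution. It is the one-dimensional sample ECD and can be evaluated by sorting. With $\hat\Sigma$ the sample covariance matrix, let
$$\eta_n\in\arg\min_{\beta^\top\hat\Sigma\beta=I_d}\int c_n(\beta\theta)^{-d}\,d\sigma(\theta).\tag{7}$$
Define $c_n^*$ and $\eta_n^*$ in the same way, giving observation $i$ the weight $w_j\{\hat\Sigma^{-1/2}(X_i-\bar X)\}$ in the $j$th added term. The functions $w_j$ are drawn once, independently of the data. The model and $p$ are fixed as $n\to\infty$.

**Proposition 2.5:** *Under (C1) and (C2), $\mathcal S(\eta_n)$ has error $\Delta_m=O_P(n^{-1/2})$. Under (C1), $E|X|^4<\infty$ and $J\ge d$, the same holds for $\mathcal S(\eta_n^*)$, for almost every draw of the weights.*

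With probability tending to one, we can therefore write $\mathcal S(\eta_n)=\mathcal S(\eta+\eta_0B_n)$. Let $F_{\theta,y}$ and $F_\theta$ be the distribution functions of $\theta^\top U$ given $Y=y$ and unconditionally. Define
$$G_\theta(u,y)=F_{\theta,y}(\theta^\top u)-F_\theta(\theta^\top u),\qquad \kappa(\theta)=\frac1\pi\int\psi(t\theta)\,dt,$$
$$d\mu(\theta)=\frac{c(\eta\theta)^{-d-1}\,d\sigma(\theta)}{\int c(\eta u)^{-d}\,d\sigma(u)},$$
$$\Lambda=I_d+2d\int\kappa(\theta)\,\theta\theta^\top d\mu,\qquad T=U+4d\int G_\theta(U,Y)\,\theta\,d\mu .$$

**Proposition 2.6:** *If (C1) and (C2) hold and $U$ has a square-integrable density, then*
$$\sqrt n\,\mathrm{vec}(B_n)\xrightarrow{\mathcal D}N\big(0,\ \{\Lambda^{-1}E(TT^\top)\Lambda^{-1}\}\otimes I_{p-d}\big).$$

Since $\Lambda\succeq I_d$, no nonsingularity assumption on a Hessian is needed.

### 2.6. Estimating structural dimension d

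For $1\le l\le p$, let $\eta_{n,l}$ solve (7) with $l$ in place of $d$, and put $\lambda_{n,l}=\min_{|\theta|=1}c_n(\eta_{n,l}\theta)$. Let $\hat d$ be the largest $l$ with $\lambda_{n,l}>t_n$, or zero if there is none.

**Proposition 2.7:** *Let $t_n\to0$ and $\sqrt n\,t_n\to\infty$. Under (C1) and (C2), $P(\hat d=d)\to1$. The same holds for the reweighted version under the second set of assumptions in Proposition 2.5.*

When $d$ is unknown, one may take $J=p$.

## 3. Examples

**Example 3.1:** Let $d=2$, and let $\beta$ have principal cosines $(1,t)$ with $0<t<1$. Table 1 specializes Propositions 2.1 and 2.2. The harmonic mean is the threshold case. Its worst-case ratio is 1, but no model attains it.

**Table 1.** Guarantees for $d=2$ under (C1) and (C2).

| Order $q$ | $1$ (ECD) | $0$ | $-1/2$ | $-1$ | $-2$ | $-3$ |
|---|---|---|---|---|---|---|
| $\sup M_q(\beta)/M_q(\eta)$ | $1/t$ | $\infty$ | $1/t$ | $1$ | $t^{1/2}$ | $t^{1/3}$ |
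| Directions guaranteed for normal $X$ | 1 | 1 | 1 | 2 | 2 | 2 |

**Example 3.2:** Model 1 of Sheng and Yuan (2023) slices $X_1^2+X_2+0.1\epsilon$, with $X$ standard normal. The indicator of the top slice is positively correlated with $X_2$ and $X_1^2$, and uncorrelated with $X_1$. Hence (C2) holds, and Propositions 2.5 and 2.6 apply to $\eta_n$.

**Example 3.3:** Their Model 3 is $Y=\mathrm{sign}\{\sin(X_1)/X_2+0.2\epsilon\}$, with $X$ uniform on $(-2,2)^p$. Changing the signs of $X_2$ and $\epsilon$ shows that $X_1$ is independent of $Y$. Thus (C1) holds but (C2) fails, and the reweighted estimator $\eta_n^*$ is the one to use.

## 4. Discussion

Under (C1) and (C2), the one-dimensional ECDs suffice to identify the CS. Whether a power mean of them always does so is decided by the threshold $1-d$, and the order $-d$ is optimal in the sense of Proposition 2.3(a).

The negative results are worst-case statements, and the models constructed for them can have very weak signals. The estimation theory assumes exact spherical integration and global optimization, and we have not studied finite-sample performance. We also leave open the analogue of Proposition 2.2(b) for non-normal $W$, and whether the threshold is necessary for the reweighted criterion.

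## References

Anderson, J., Goyal, N., Nandi, A., & Rademacher, L. (2015). Heavy-tailed independent component analysis. *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*.

Baringhaus, L., & Franz, C. (2004). On a new multivariate two-sample test. *Journal of Multivariate Analysis*, *88*(1), 190–206.

Cook, R. D. (1998). *Regression graphics*. Wiley.

Cook, R. D., & Weisberg, S. (1991). Sliced inverse regression for dimension reduction: comment. *Journal of the American Statistical Association*, *86*(414), 328–332.

Fukumizu, K., Bach, F. R., & Jordan, M. I. (2009). Kernel dimension reduction in regression. *The Annals of Statistics*, *37*(4), 1871–1905.

Li, B., & Wang, S. (2007). On directional regression for dimension reduction. *Journal of the American Statistical Association*, *102*(479), 997–1008.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, *86*(414), 316–327.

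Liu, K., & Ruan, F. (2024). On the limitation of kernel dependence maximization for feature selection. arXiv:2406.06903.

Lutwak, E. (1975). Dual mixed volumes. *Pacific Journal of Mathematics*, *58*(2), 531–538.

Nadjahi, K., Durmus, A., Chizat, L., Kolouri, S., Shahrampour, S., & Şimşekli, U. (2020). Statistical and topological properties of sliced probability divergences. *Advances in Neural Information Processing Systems*, *33*.

Serfling, R. J. (1980). *Approximation theorems of mathematical statistics*. Wiley.

Sheng, W., & Yin, X. (2013). Direction estimation in single-index models via distance covariance. *Journal of Multivariate Analysis*, *122*, 148–161.

Sheng, W., & Yin, X. (2016). Sufficient dimension reduction via distance covariance. *Journal of Computational and Graphical Statistics*, *25*(1), 91–104.

Sheng, W., & Yuan, Q. (2023). Dimension reduction with expectation of conditional difference measure. *Statistical Theory and Related Fields*, *7*(3), 188–201.

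Tan, Y. S., & Vershynin, R. (2018). Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. *Proceedings of the 31st Conference on Learning Theory*.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer.

Yin, X., Li, B., & Cook, R. D. (2008). Successive direction extraction for estimating the central subspace in a multiple-index regression. *Journal of Multivariate Analysis*, *99*(8), 1733–1757.

Yin, X., & Yuan, Q. (2020). A new class of measures for testing independence. *Statistica Sinica*, *30*(4), 2131–2154.

Zhang, G. (1999). The affine Sobolev inequality. *Journal of Differential Geometry*, *53*(1), 183–202.

## Appendix A. Proofs of Propositions 2.1 and 2.2

A *profile* is a continuous function $g\ge0$ on $\mathbb R^d$ with $g(tx)=|t|g(x)$. We identify it with its restriction to the unit sphere, and call it positive if that restriction is positive. We first prove two lemmas.

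**Lemma A.1:** *Let $A$ be a $d\times d$ matrix with singular values $s_1\ge\cdots\ge s_d>0$, and put $r(u)=1/|A^{-1}u|$ for $|u|=1$. Then $r$ has range $[s_d,s_1]$, and $r>s_d$ almost everywhere if $s_1>s_d$. For every profile $g$ and every $q\neq0$,*
$$\int g(A\theta)^q\,d\sigma(\theta)=\int g^q\,\frac{r^{q+d}}{|\det A|}\,d\sigma.\tag{A1}$$
*If $g$ is positive and $\omega=r^d/|\det A|$, then $\int\omega\,d\sigma=1$ and $\int\log g(A\theta)\,d\sigma=\int\omega\log(gr)\,d\sigma$.*

**Proof:** The claims about $r$ follow from the singular value decomposition. For measurable $\Phi\ge0$, compute in polar coordinates the volumes of $\{x:|x|^d\le\Phi(x/|x|)\}$ and of its image under $A^{-1}$. This gives
$$\int\Phi\Big(\frac{A\theta}{|A\theta|}\Big)|A\theta|^{-d}\,d\sigma(\theta)=|\det A|^{-1}\int\Phi\,d\sigma .$$
For $u=A\theta/|A\theta|$ we have $|A\theta|=r(u)$. Hence, when $\theta\sim\sigma$, the vector $u$ has density $\omega$ with respect to $\sigma$. Since $g(A\theta)=g(u)r(u)$, the identities follow. ■

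**Lemma A.2:** *For every positive profile $g$ and every $\varepsilon>0$, there are a normal binary model satisfying (C2) and a number $\lambda>0$ such that*
$$|\lambda c(b)-g(\eta^\top b)|\le\varepsilon\quad\text{for all unit vectors } b\in\mathbb R^p.$$

**Proof:** Let $\varphi$ be the standard normal density on $\mathbb R^d$, and write $\hat h(x)=\int e^{ix^\top u}h(u)\,du$. If $X\sim N(0,I_p)$ and $P(Y=1|X)=1/2+a(U)$ with $Ea(U)=0$, then (3) reads
$$c(b)=\frac4\pi\int|\widehat{a\varphi}(t\eta^\top b)|^2\,e^{-t^2|Qb|^2}\,\frac{dt}{t^2}.\tag{A2}$$

If $a$ is continuous, nonzero and vanishes at infinity, then the CS is $\mathcal S(\eta)$. Indeed, if $\mathcal T$ is a dimension reduction subspace, then $x\mapsto a(\eta^\top x)$ is invariant under translation by $\mathcal T^\perp$. Since $a$ is invariant under no nonzero translation, $\mathcal T^\perp\subseteq\mathcal S(\eta_0)$.

By uniform approximation, we may assume that $g$ is smooth on the sphere. We may also assume $\varepsilon<\min_{|u|=1} g(u)$. Choose a real $\chi\in C_c^\infty(0,\infty)$ with $2\int_0^\infty\chi(t)^2t^{-2}dt=1$, and define $h_0$ by
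$$\hat h_0(x)=\chi(|x|)\sqrt{g(x/|x|)}.$$
This transform is real, even, smooth and compactly supported away from zero. So $h_0$ is a real Schwartz function with integral zero. Writing $g_h(x)=\int|\hat h(tx)|^2t^{-2}dt$, we have $g_{h_0}=g$.

Put $\|h\|_*=\int(1+|u|)|h(u)|\,du$. If $\int h=0$ and $|x|\le1$, then $|\hat h(tx)|\le\|h\|_*\min(1,|t|)$. Applying this to $h-h_0$ and using Minkowski's inequality gives
$$|g_h(x)^{1/2}-g(x)^{1/2}|\le2\|h-h_0\|_*\qquad(|x|\le1).$$
We can therefore choose a real $h\in C_c^\infty(\mathbb R^d)$ with $\int h=0$ and $|g_h-g|\le\varepsilon/2$ on the unit ball.

Set $a(u)=\alpha L^{-d}h(u/L)/\varphi(u)$. For each $L$, take $\alpha>0$ so small that $|a|\le1/4$, and put $\lambda=\pi/(4\alpha^2L)$. By (A2),
$$\lambda c(b)=\int|\hat h(t\eta^\top b)|^2\,e^{-t^2|Qb|^2/L^2}\,\frac{dt}{t^2}.$$
For unit $b$, this differs from $g_h(\eta^\top b)$ by at most
$$\|h\|_*^2\int(1-e^{-t^2/L^2})\,t^{-2}dt=2\sqrt\pi\,\|h\|_*^2/L,$$
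which is below $\varepsilon/2$ for large $L$. Finally, $\varepsilon<\min g$ implies (C2). ■

If $A=\eta^\top\beta$ is invertible, both $g$ and $g\circ A$ are bounded away from zero on the sphere. The error in Lemma A.2 is then small in relative terms. By monotonicity and homogeneity, every mean $M$ satisfies
$$\sup\frac{M(\beta)}{M(\eta)}\ \ge\ \sup_{g\text{ positive}}\frac{M(g\circ A)}{M(g)},\tag{A3}$$
where the left supremum is over normal binary models satisfying (C2).

**Proof of Proposition 2.1:** Let $A=\eta^\top\beta$. In any model satisfying (C1) and (C2), $g(x)=c(\eta x)$ is a positive profile, and (4) gives $c(\beta\theta)\le g(A\theta)$. Together with (A3), this shows that both suprema in the proposition equal $\sup_g[g\circ A]_q/[g]_q$, taken over positive profiles.

Let $q\ne0$ and $\rho=(r^{q+d}/|\det A|)^{1/q}$. By (A1),
$$\frac{[g\circ A]_q}{[g]_q}=\Big(\frac{\int\rho^qg^q\,d\sigma}{\int g^q\,d\sigma}\Big)^{1/q}\le\max\rho=R_q.$$
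For $g=\exp(N\rho/q)$ on the sphere, the weight $g^q$ concentrates near the maximizers of $\rho$ as $N\to\infty$. The ratio then tends to $R_q$.

For $q=0$, the logarithm of the ratio is
$$\int(\omega-1)\log g\,d\sigma+\int\omega\log r\,d\sigma .$$
If $s_1=s_d$, this equals $\log s_1$. Otherwise $\omega$ is not constant, and $g=e^{N\omega}$ makes the first term $N\int(\omega-1)^2d\sigma\to\infty$. ■

**Proof of Proposition 2.2(a):** Let $A=\eta^\top\beta$ and $g(x)=c(\eta x)$. By (C2), $M_q(\eta)>0$.

Suppose first that $A\theta_0=0$ for a unit vector $\theta_0$. Then $c(\beta\theta_0)=0$ by (4), so $c(\beta\theta)\le C|\theta-\theta_0|$. The sphere has dimension $d-1$ and $q\le1-d$, so $\int|\theta-\theta_0|^qd\sigma=\infty$. Hence $M_q(\beta)=0$.

Now suppose $0<s_d<1$. Since $r\le1$ and $q+d\le1$,
$$r^{q+d}\ge r\ge s_d\ge|\det A|.$$
If $s_1>s_d$, the second inequality is strict almost everywhere. If $s_1=s_d$, the third is strict because $d\ge2$. By (4) and (A1),
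$$M_q(\beta)^q\ge\int g(A\theta)^q\,d\sigma>\int g^q\,d\sigma=M_q(\eta)^q.$$
As $q<0$, the claim follows. ■

**Proof of Proposition 2.2(b):** Suppose a maximizer $\beta$ has intersection dimension $\ell<m(q)$. Then $\ell<d$, and either $\ell=0$ or $1\le\ell\le-q$. Also $M_q(\beta)\ge M_q(\eta)>0$.

Rotate the two bases so that $\eta^\top\beta=\mathrm{diag}(s_1,\ldots,s_d)$. Their columns then satisfy $\beta_j=\eta_j$ for $j\le\ell$, and
$$\beta_j=s_j\eta_j+(1-s_j^2)^{1/2}\zeta_j\qquad(j>\ell),$$
where $s_j<1$ and the $\zeta_j$ are orthonormal vectors orthogonal to the CS. Choose $t\in(s_{\ell+1},1)$. Define the orthonormal matrix $\tilde\beta$ by replacing $s_j$ with $s_j/t$ for $j>\ell$, and let $D=\mathrm{diag}(I_\ell,tI_{d-\ell})$.

We have $P\beta\theta=P\tilde\beta D\theta$ and $|\beta\theta|\ge|\tilde\beta D\theta|$. Hence $|Q\beta\theta|\ge|Q\tilde\beta D\theta|$. Since $|f_W(x)|^2=e^{-|x|^2}$, formula (3) gives
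$$c(\beta\theta)\le g(D\theta),\qquad\text{where } g(x)=c(\tilde\beta x).$$

If $\ell=0$, this says $M_q(\beta)\le tM_q(\tilde\beta)$, which contradicts maximality. If $1\le\ell\le-q$, apply Lemma A.1 to $D$. Almost everywhere $t<r\le1$, so
$$r^{q+d}\ge r^{d-\ell}>t^{d-\ell}=\det D.$$
Therefore
$$\infty>M_q(\beta)^q\ge\int g(D\theta)^qd\sigma>M_q(\tilde\beta)^q.$$
As $q<0$, this again contradicts maximality. ■

**Proof of Proposition 2.2(c):** Let $\Pi$ project $\mathbb R^d$ onto its first $m$ coordinates. Under $\sigma$, $|\Pi\theta|^2$ has the $\mathrm{Beta}\{m/2,(d-m)/2\}$ distribution. Since $q>-m$,
$$\gamma=[\theta\mapsto|\Pi\theta|]_q>0.$$
Consider the positive profile
$$g(x)=|x|\exp\{-N|(I-\Pi)x|^2/|x|^2\}.$$

We first bound the criterion when $A=\eta^\top\beta$ has $s_{m+1}\ge\delta$. Because $\Pi A$ has rank at most $m$, we have $\|(I-\Pi)A\|\ge\delta$. So there is a unit vector $v$ with $|(I-\Pi)A\theta|\ge\delta|v^\top\theta|$ for all $\theta$. As $|A\theta|\le1$,
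$$g(A\theta)\le\exp\{-N\delta^2(v^\top\theta)^2\}.$$
Put $\bar q=\max(q,1)$. The mean of order $\bar q$ of the right side does not depend on $v$ and tends to zero as $N\to\infty$. Fix $N$ so that $[g\circ A]_{\bar q}<\gamma/4$ for all such $A$.

Next we find a subspace with a larger value. Let $A_t=\Pi+t(I-\Pi)$ for $0<t<1$. Then
$$e^{-N}|\Pi\theta|\le g(A_t\theta)\le1,\qquad g(A_t\theta)\to|\Pi\theta|\quad(t\to0).$$
By dominated convergence, we can fix $t>0$ with $[g\circ A_t]_q>3\gamma/4$. Since $p-d\ge d-m$, there is an orthonormal $\beta_t$ with $\eta^\top\beta_t=A_t$.

Apply Lemma A.2 to $g$. Since $g\circ A_t$ is positive, we can take $\varepsilon<\gamma/4$ so small that $\lambda M_q(\beta_t)>\gamma/2$. For every $\beta$ with $s_{m+1}\ge\delta$, the power mean and Minkowski inequalities give
$$\lambda M_q(\beta)\le\lambda M_{\bar q}(\beta)\le[g\circ A]_{\bar q}+\varepsilon<\gamma/2.$$
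No such $\beta$ is a maximizer. ■

## Appendix B. Proofs of Propositions 2.3 and 2.4

**Proof of Proposition 2.3(a):** Rotate the bases so that $A=\eta^\top\beta=\mathrm{diag}(s_1,\ldots,s_d)$. Let $R$ be the right side of (A3), which we may assume finite. For every orthogonal $O$ and positive profile $g$, invariance gives
$$M(g\circ OAO^\top)=M\{(g\circ O)\circ A\}\le R\,M(g).$$
The $d$ cyclic permutations of the diagonal of $A$ all have the form $OAO^\top$, and their product is $(\det A)I_d$. Applying the inequality $d$ times gives $(\det A)M(g)\le R^dM(g)$. Since $M(g)>0$, we get $R\ge(\det A)^{1/d}$. ■

**Proof of Proposition 2.3(b):** Let $h$ be a smooth, compactly supported probability density on $\mathbb R$. It has positive variance, $|\hat h(t)|<1$ for $t\ne0$, and $\hat h(t)\to0$ at infinity. Hence $|\hat h(t)|^2\le\exp\{-\epsilon\min(t^2,1)\}$ for some $\epsilon>0$. We claim that, for large $L$,
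$$\int_0^x|\hat h(Lt)|^2dt\le\int_0^xe^{-t^2}dt\qquad\text{for all }x>0.\tag{B1}$$
For $x\le\sqrt\epsilon$, the integrands are ordered once $\epsilon L^2\ge1$. For $x>\sqrt\epsilon$, the left side is at most $\|\hat h\|_2^2/L$, while the right side is bounded away from zero. This proves (B1).

Write $\bar u=(u_1,\ldots,u_{d-1})$ and define $a$ by
$$a(u)\varphi(u)=\alpha\,u_1e^{-|\bar u|^2}L^{-1}h(u_d/L).$$
The function $a$ is smooth, has mean zero and vanishes at infinity. For small $\alpha>0$ it defines a normal binary model, as in the proof of Lemma A.2.

Obtain $\beta$ from $\eta$ by replacing its last column with a unit vector orthogonal to the CS. Then $\Delta_m=1$. By (A2), with the same constant $C$ in both lines,
$$c(\eta\theta)=C\theta_1^2\int e^{-t^2|\bar\theta|^2/2}\,|\hat h(Lt\theta_d)|^2\,dt,$$
$$c(\beta\theta)=C\theta_1^2\int e^{-t^2|\bar\theta|^2/2}\,e^{-t^2\theta_d^2}\,dt .$$
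Both vanish when $\theta_1=0$, so (C2) fails. They agree when $\theta_d=0$. In the remaining case, $t\mapsto e^{-t^2|\bar\theta|^2/2}$ is a mixture of indicators of symmetric intervals, and (B1) gives $c(\eta\theta)\le c(\beta\theta)$. The claim follows from the monotonicity of $M$. ■

**Proof of Proposition 2.4:** Each weight $w(X)$ is a function of $U$ times a function of $W$. Hence $W$ remains independent of $(U,Y)$ after reweighting. It follows that $c^*$ satisfies (4), and it is also Lipschitz and absolutely homogeneous. The proof of Proposition 2.2(a) uses only these properties and positivity on the CS, so it remains to prove positivity.

Put $p_y(\xi,\tau)=E\{w(X)1(Y=y)\}/Ew(X)$. The numerator and denominator extend holomorphically to $\xi\in\mathbb C^p$, $\mathrm{Re}\,\tau>0$. Thus $p_y(\xi,\tau)$ is real analytic on $\mathbb R^p\times(0,\infty)$, and
$$\nabla_\xi\,p_y(\xi,\tau)=\tau\,\mathrm{Cov}_w\{X,1(Y=y)\},$$
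where the covariance is taken under the reweighted law.

Fix a unit vector $v$ in the CS. We claim that $v^\top\nabla_\xi p_y$ is not identically zero for some $y$. Suppose otherwise. Let $Z\sim N(0,I_p)$ be independent of $(X,Y)$, and put $X_\tau=X+\tau^{-1/2}Z$. By Bayes' formula,
$$p_y(X_\tau,\tau)=E\{P(Y=y|X)\mid X_\tau\}.$$
This converges to $P(Y=y|X)$ in $L^2$ as $\tau\to\infty$. Indeed, its error is no larger than that of $\phi(X_\tau)$ for any bounded continuous $\phi$, and such functions are dense in $L^2$ of the law of $X$.

By supposition, $p_y(X_\tau,\tau)$ is a function of $(I-vv^\top)X$ and $Z$. Take conditional expectations given $X$ and let $\tau\to\infty$. This shows that every $P(Y=y|X)$ is a function of $(I-vv^\top)X$. Thus $v^\perp$ is a dimension reduction subspace, contradicting the fact that $v$ lies in the CS.

By analyticity, for each fixed nonzero $v$ in the CS and almost every $(\xi,\tau)$, we therefore have $\mathrm{Cov}_w\{v^\top X,1(Y=y)\}\ne0$ for some $y$. Define the linear spaces
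$$\mathcal L_j=\big\{v\in\mathcal S(\eta):\ \mathrm{Cov}_{w_i}\{v^\top X,1(Y=y)\}=0\text{ for all }y\text{ and all }i\le j\big\}.$$
If $\mathcal L_j\ne\{0\}$, condition on the first $j$ draws and fix a nonzero $v\in\mathcal L_j$. Almost surely $v\notin\mathcal L_{j+1}$, so the dimension drops. Hence $\mathcal L_d=\{0\}$ almost surely.

Finally, if $v$ is in the CS and $c^*(v)=0$, then $v^\top X$ is independent of $Y$ under each reweighted law. So $v\in\mathcal L_d$, and $v=0$. ■

## Appendix C. Proofs of Propositions 2.5, 2.6 and 2.7

In this appendix $\|\cdot\|$ is the Frobenius norm, $Z_i=(X_i,Y_i)$ and $D_{ij}=X_i-X_j$. For a bounded symmetric kernel $K$, define
$$V_n(b)=\frac1{n^2}\sum_{i,j}K(Z_i,Z_j)\,\mathrm{sign}(b^\top D_{ij})D_{ij},$$
$$V(b)=E\{K(Z_1,Z_2)\,\mathrm{sign}(b^\top D_{12})D_{12}\}.$$

**Lemma C.1:** *(i) $E\sup_b|V_n(b)-V(b)|=O(n^{-1/2})$.*

*(ii) If $P(b_0^\top D_{12}=0)=0$ and $\delta_n\to0$, then $V$ is continuous at $b_0$ and*
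$$E\sup_{|b-b_0|\le\delta_n}|(V_n-V)(b)-(V_n-V)(b_0)|=o(n^{-1/2}).$$

**Proof:** We use the following maximal inequality. For a VC-subgraph class with envelope $F$, the expected supremum of a centred mean of $N$ i.i.d. terms is at most $CN^{-1/2}(EF^2)^{1/2}$, where $C$ depends only on the VC index (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Up to the factor $1-1/n$, $V_n$ is a U-statistic. It is therefore an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ i.i.d. terms. Each coordinate of its kernel is a fixed function times the sign of a linear form. These functions form a VC-subgraph class, and still do after a fixed function is subtracted.

For (i), use the envelope $\|K\|_\infty|D_{12}|$. For (ii), use
$$2\|K\|_\infty|D_{12}|\,1(|b_0^\top D_{12}|\le\delta_n|D_{12}|),$$
whose second moment tends to zero. The same envelope gives the continuity of $V$. ■

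**Proof of Proposition 2.5:** We treat both estimators together and omit the star. In each case $c(b)=-E\{K(Z_1,Z_2)|b^\top D_{12}|\}$ for a bounded symmetric $K$. For the unweighted version $K=k$, and each weight adds the term
$$\frac{w(x)w(x')}{\{Ew(X)\}^2}\Big\{\frac{1(y=y')}{p_y(\xi,\tau)}-1\Big\}.$$

The function $c_n$ is the corresponding V-statistic with an estimated kernel $\hat K$, and $\|\hat K-K\|_\infty=O_P(n^{-1/2})$. For $k$, this follows from the central limit theorem for class frequencies. For the weights, fourth moments make the estimated standardization $\sqrt n$-consistent. The derivatives of a Gaussian weight with respect to the standardization parameters are locally bounded uniformly in $x$, which gives the same rate.

Let $\hat V_n$ be $V_n$ with $\hat K$ in place of $K$, and put $e_n=c_n-c$. Then
$$e_n(b+z)-e_n(b)=-\int_0^1z^\top(\hat V_n-V)(b+tz)\,dt.\tag{C3}$$
By Lemma C.1(i) and the bound on $\hat K-K$, the function $e_n$ has Lipschitz constant $O_P(n^{-1/2})$. Also $e_n(0)=0$.

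*Consistency.* Every subsequence has a further subsequence along which, almost surely, $\hat\Sigma\to I$ and $c_n\to c$ uniformly on bounded sets. Let $\beta$ be a limit point of $\eta_n$ along it. Comparing $\eta_n$ with $\eta(\eta^\top\hat\Sigma\eta)^{-1/2}$ in (7) and applying Fatou's lemma gives $M_{-d}(\beta)\ge M_{-d}(\eta)$. By Proposition 2.2(a) or 2.4, $\beta$ spans the CS. Hence $B_n=o_P(1)$.

*Rate.* Put $\beta_B=\eta+\eta_0B$. By (A1) with $q=-d$, $B_n$ minimizes
$$L_n(B)=\tfrac12\log\det(\beta_B^\top\hat\Sigma\beta_B)+\log\int c_n(\beta_B\theta)^{-d}\,d\sigma .$$
Partition $\hat\Sigma$ according to $(U,W)$. Uniformly in any shrinking neighbourhood of zero, the first term of $L_n$ changes from its value at $B=0$ by
$$\mathrm{tr}(\hat\Sigma_{UU}^{-1}\hat\Sigma_{UW}B)+\{\tfrac12+o_P(1)\}\|B\|^2.\tag{C4}$$
Since $U$ and $W$ are independent with finite second moments,
$$\hat\Sigma_{UW}=n^{-1}\sum_iU_iW_i^\top+O_P(n^{-1})=O_P(n^{-1/2}).$$

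By (4) and the Lipschitz bound on $e_n$,
$$c_n(\beta_B\theta)\le c_n(\eta\theta)+O_P(n^{-1/2})\|B\|$$
uniformly in $\theta$. Also $\min_\theta c_n(\eta\theta)$ has a positive limit. Thus the second term of $L_n$ falls by at most $O_P(n^{-1/2})\|B\|$. It follows that
$$0\ge L_n(B_n)-L_n(0)\ge\{\tfrac12+o_P(1)\}\|B_n\|^2-O_P(n^{-1/2})\|B_n\|.$$
Hence $\Delta_m\le\|B_n\|=O_P(n^{-1/2})$. ■

**Proof of Proposition 2.6:** The conditional densities of $U$ given $Y$ are square integrable. By Plancherel's theorem, $\psi$ is integrable, and it is also bounded. Therefore
$$\int\kappa\,d\sigma=C\int\psi(x)|x|^{1-d}dx<\infty.$$

Let $B=\Gamma/\sqrt n$, with $\Gamma$ in a fixed compact set. Call a remainder *negligible* if the $\sigma$-integral of its absolute supremum over $\Gamma$ is $o_P(1)$. We expand $c_n(\beta_B\theta)-c_n(\eta\theta)$ in two parts.

*Deterministic part.* We have $0\le1-|f_W(x)|^2\le|x|^2$, and $1-|f_W(x)|^2\sim|x|^2$ as $x\to0$. By (3) and dominated convergence,
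$$n\{c(\beta_B\theta)-c(\eta\theta)\}=-\kappa(\theta)|\Gamma\theta|^2$$
up to a negligible remainder.

*Random part.* Apply (C3) with $b=\eta\theta$ and $z=\eta_0B\theta$. Because $U$ has a density, Lemma C.1(ii) applies at every $\eta\theta$.

Let $V_{n,y}$ and $V_y$ correspond to the kernel $1(Y_1=Y_2=y)$. Then
$$\hat V_n-V_n=\sum_y(\hat p_y^{-1}-p_y^{-1})V_{n,y}.$$
Each $V_{n,y}$ converges uniformly to $V_y$, which is bounded and continuous at $\eta\theta$. Moreover $\eta_0^\top V_y(\eta\theta)=0$, since $W$ is centred and independent of $(U,Y)$. So replacing $\hat V_n$ by $V_n$ changes $n$ times (C3) by a negligible amount.

By Lemma C.1(ii), so does replacing the argument $b+tz$ by $b$. Here part (i) of the lemma justifies dominated convergence in $\theta$.

Finally, $\eta_0^\top V(\eta\theta)=0$, and the conditional mean of the kernel of $\eta_0^\top V_n(\eta\theta)$ given $Z_1$ is $2G_\theta(U_1,Y_1)W_1$. Hoeffding's decomposition (Serfling, 1980, Chapter 5) gives
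$$\eta_0^\top V_n(\eta\theta)=\frac4n\sum_iG_\theta(U_i,Y_i)W_i$$
up to an error of $L^2$ norm $O(n^{-1})$, uniformly in $\theta$.

Combining the two parts, up to a negligible remainder,
$$n\{c_n(\beta_B\theta)-c_n(\eta\theta)\}=-\kappa(\theta)|\Gamma\theta|^2-\frac4{\sqrt n}\sum_iG_\theta(U_i,Y_i)\,W_i^\top\Gamma\theta .$$
The difference in braces is uniformly $o_P(1)$, and its $L^1(\sigma)$ norm is $O_P(n^{-1})$. By the mean value theorem, the second term of $L_n$ changes by $-d$ times the $\mu$-integral of this difference, plus $o_P(n^{-1})$. Adding (C4) gives, uniformly on compact sets,
$$n\{L_n(\Gamma/\sqrt n)-L_n(0)\}=\tfrac12\mathrm{tr}(\Gamma\Lambda\Gamma^\top)+\frac1{\sqrt n}\sum_iW_i^\top\Gamma T_i+o_P(1).$$

Since $\sqrt nB_n$ is tight and $\Lambda\succeq I_d$,
$$\sqrt nB_n=-\frac1{\sqrt n}\sum_iW_iT_i^\top\Lambda^{-1}+o_P(1).$$
The vector $W$ is standardized and independent of $T$, and $T-U$ is bounded. The central limit theorem completes the proof. ■

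**Proof of Proposition 2.7:** By consistency, $\lambda_{n,d}$ converges in probability to $\min_{|\theta|=1}c(\eta\theta)>0$. For $l>d$, there is a unit vector $\theta$ with $\eta^\top\eta_{n,l}\theta=0$. By (4), $c(\eta_{n,l}\theta)=0$, so
$$\lambda_{n,l}\le|e_n(\eta_{n,l}\theta)|=O_P(n^{-1/2}).$$
With probability tending to one, $\lambda_{n,d}>t_n$ and $\lambda_{n,l}<t_n$ for all $l>d$. The same argument applies to $c^*$. ■
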